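# Simulated Annealing with a Dimension-Free Convergence Exponent for Tame Lipschitz Global Optimization

Claude

*Autonomous unpublished manuscript*

We prove that Simulated Annealing with Hit-and-Run candidates and temperatures $k^{-1/3}$ has optimality gap $O(k^{-1/3}\log k)$, almost surely, for every Lipschitz semialgebraic function on a semialgebraic convex body. The constant depends on the problem, but the exponent depends on neither the function nor the dimension. With more logarithmic factors, the result holds in every o-minimal structure. For Hit-and-Run candidates, no adaptive acceptance rule that is monotone in the candidate's value achieves a larger exponent across this class. Under noise with a known variance bound, a variant achieves exponent $1/5$ in the number of observations.

Keywords: Global Optimization, Simulated Annealing, Hit-and-Run, Rate of Convergence, O-minimal Structures, Simulation-Optimization

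## 1. Introduction

We ask how fast Simulated Annealing (SA) solves the problem

$$\min f(x)\ \text{ s.t. } x\in S\subset R^d, \tag{1}$$

where $S$ is compact and $f$ need be neither smooth nor convex. Write $f_*$ for the optimal value. Given a candidate kernel $R(\cdot,\cdot)$ on $S$ and temperatures $T_k$, the method is as follows.

**Algorithm 1.1. Simulated Annealing**

1. Choose $X_1\in S$ and put $k=1$.
2. Draw $Y_{k+1}$ from $R(X_k,\cdot)$.
3. With probability $\mathcal P_k=\exp\{-[f(Y_{k+1})-f(X_k)]^+/T_k\}$, put $X_{k+1}=Y_{k+1}$. Otherwise put $X_{k+1}=X_k$.
4. Increase $k$ by one and return to step 2.

The second section states a rate of convergence for tame Lipschitz problems whose exponent does not depend on $d$, together with matching lower bounds for the Hit-and-Run kernel. The rate is proved in the third section and extended to noisy objectives in the fourth. The lower bounds are proved in the fifth.

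Convergence of continuous SA was established by Bélisle [3] and Locatelli [14]. Ghate and Smith [10] extended it to adaptive stochastic acceptance probabilities and noisy objectives, and experimented with Hit-and-Run candidates and $T_k=k^{-\alpha}$. The proofs in [3,10] wait for a single candidate to land near the optimum. This is the mechanism of Pure Random Search, whose gap on Lipschitz problems can be of order $k^{-1/d}$. Such proofs do not show whether the Markov chain does better, whether uphill moves help, or how $\alpha$ should be chosen.

Faster rates are known under convexity or smoothness. Examples are Improving Hit-and-Run on positive definite quadratic programs [19], annealing on convex and nearly convex problems [4,12], and Langevin methods on smooth landscapes [13,20]. The rates in [16] concern the probability of missing a fixed accuracy, and those in [6] concern noisy problems on finite sets. For nonsmooth semialgebraic functions, Chzhen and Schechtman [8] recently obtained rates for the subgradient method. Those rates measure stationarity, and their worst-case exponent is of order $1/d$.

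As far as we know, ours is the first dimension-free exponent for SA on general nonsmooth, nonconvex tame Lipschitz problems. The constants must depend on the problem, since the usual examples that force $k^{-1/d}$ uniformly over Lipschitz functions [15] can be taken semialgebraic. For each fixed problem, then, the curse of dimensionality affects the constant but not the exponent.

## 2. Sufficient Conditions for a Dimension-Free Exponent

We use three conditions. Let $\phi$ be Lebesgue measure, and put

$$B(x,\rho)=\{y\in S:|y-x|\le\rho\},\qquad S_t=\{x\in S:f(x)\le f_*+t\}.$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the kernel and the schedule.

An *o-minimal structure* is a collection of subsets of the spaces $R^j$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and contains no subsets of $R$ other than finite unions of points and intervals [9]. Its sets, and the functions whose graphs belong to it, are called *definable*, or *tame*. The structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity.

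**Condition 2.1.** *$S$ is compact, and $\phi(B(x,\rho))\ge c\rho^d$ for $x\in S$ and $0<\rho\le1$. The function $f$ is Borel, with finite infimum $f_*$. For some $\eta>0$, the function $\min(f,f_*+\eta)$ on $S$ is Lipschitz, with constant $L$, and definable in an o-minimal structure.*

Put $\Lambda(t)=1$ if this structure is polynomially bounded, and $\Lambda(t)=\log(1/t)$ otherwise. Write $\Lambda_k=\Lambda(1/k)$.

**Condition 2.2.** *Apart from a possible atom at $x$, the measure $R(x,\cdot)$ has a density $r(x,\cdot)$. The function $r$ is symmetric, and for some $0<\kappa\le d$,*

$$r(x,y)\ge c|x-y|^{\kappa-d}\qquad\text{for all } x\ne y \text{ in } S.$$

**Condition 2.3.** *The temperatures are deterministic, positive and nonincreasing, $T_{2k}\ge T_k/2$, and*

$$\epsilon_k:=\Lambda_k^{2d}\Big(T_k\log k+\frac1{kT_k^{1+\kappa}}\Big)\longrightarrow0 .$$

The volume requirement in Condition 2.1 holds for every convex body. Semialgebraic functions form a polynomially bounded structure. So do globally subanalytic functions, which include everything built from arithmetic, maxima, minima and analytic functions restricted to compact boxes. Nothing is assumed about the number or nondegeneracy of the minimizers. The Lennard-Jones energy of [10], with any large value assigned at collisions, satisfies Condition 2.1.

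Hit-and-Run [17] draws a uniformly random line through $x$, and then a uniform point on the intersection of that line with $S$. It stays at $x$ if the intersection has length zero. Its density is a constant times $|x-y|^{1-d}$, divided by the length of the intersection. It therefore satisfies Condition 2.2 with $\kappa=1$.

The two terms of $\epsilon_k$ have a simple meaning. The first is the size of thermal fluctuations. The second reflects the time needed to diffuse along a narrow valley in steps of length $T_k$, which are proposed with probability at least of order $T_k^\kappa$. The main task is to show that, near the optimal value, such valleys have no bottlenecks.

**Theorem 2.4.** *Under Conditions 2.1–2.3 there is a constant $C$ such that, for every $X_1\in S$ and $n\ge2$, Algorithm 1.1 satisfies*

$$P[f(X_k)-f_*>C\epsilon_k\text{ for some }k\ge n]\le C/n. \tag{2}$$

*In particular, $f(X_k)-f_*=O(\epsilon_k)$ almost surely.*

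The choice $T_k=k^{-1/(2+\kappa)}$ gives exponent $1/(2+\kappa)$. For Hit-and-Run with $T_k=k^{-\alpha}$ and $0<\alpha<1/2$, the exponent is

$$\theta(\alpha)=[\min(\alpha,1-2\alpha)]^+ .$$

To state the converse, call an acceptance rule *monotone* if $\mathcal P_k=A_k(f(Y_{k+1}))$, where $A_k:R\to[0,1]$ is nonincreasing and is selected before $Y_{k+1}$ is drawn. The selection may use the whole history, extra randomness, and even knowledge of $f$. This covers Metropolis and Barker acceptance with adaptive temperatures, threshold accepting, and Improving Hit-and-Run, which accepts only candidates that are no worse than the current point.

**Theorem 2.5.** *Let the candidates be generated by Hit-and-Run. In each case below there are a dimension $d$ and a convex, Lipschitz, semialgebraic function $f$ on the unit ball of $R^d$ such that, from every nonoptimal starting point,*

$$P[f(X_k)-f_*\le k^{-\gamma}]\longrightarrow0 .$$

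*(a) $\gamma>1/3$ and the acceptance rule is monotone. One function serves for all such rules.*

*(b) $\gamma>\theta(\alpha)$ and the rule is that of Algorithm 1.1, with $T_k=k^{-\alpha}$ and $\alpha>0$.*

*(c) $\gamma>0$ and the rule is Improving Hit-and-Run.*

Thus $\theta(\alpha)$ is the exact worst-case exponent of Hit-and-Run annealing over all dimensions and all problems satisfying Condition 2.1. The schedule $k^{-1/3}$ attains the best worst-case exponent among monotone rules. At zero temperature no positive exponent holds across the class. The same is true for $\alpha\ge1/2$, a range that includes the schedules tested in [10].

## 3. Proof of the Rate of Convergence

We may assume that $f_*=0$ and $S\subset[0,1]^d$. The proof first constructs a flow that carries each level set into lower ones with controlled speed and Jacobian. The flow yields a Hardy-type inequality, which in turn bounds the time needed to halve the gap.

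We use the following standard facts about definable objects [9].

- A function of one variable is piecewise $C^1$ and monotone, with finitely many pieces.
- Derivatives of definable functions are definable.
- A definable family of nonempty sets has a definable selection.
- For any finite $l$, a set has a finite decomposition into $C^l$ cells on which finitely many given functions are $C^l$ and have constant sign.
- A cell in $R\times R^j$ that is not open has null fibers over all but finitely many points of $R$.

By a *cell over* $(0,t_0)$ we mean a set

$$\{(t,x)\in(0,t_0)\times R^j:\ a_i<x_i<b_i,\ i=1,\dots,j\},$$

where $a_i<b_i$ are definable $C^1$ functions of $(t,x_1,\dots,x_{i-1})$. Its *widths* are the functions $b_i-a_i$. Its *chart* $\Phi_t$ sends $y\in(0,1)^j$ to the point given recursively by $x_i=a_i+y_i(b_i-a_i)$. This is a diffeomorphism onto the fiber at $t$, and its Jacobian $J$ is the product of the widths.

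Such charts are standard in definable triviality theorems; see [18] for bi-Lipschitz versions. The next proof borrows the use of a definable extremal point from proofs of the Yomdin–Gromov lemma [5], and combines it with barycentric spanners [2].

**Lemma 3.1.** *Let $N\ge1$ be an integer and let $\Omega\subset(0,1/3)\times[0,1]^j$ be definable. Let $\mathcal G$ be a finite set of definable functions on $\Omega$ with $t^N\le g(t,x)\le2$. There are $t_0>0$ and finitely many disjoint cells over $(0,t_0)$, contained in $\Omega$, with the following properties.*

*(i) For $t<t_0$, they cover the fiber of $\Omega$ at $t$ except for a set of measure at most $Ct^N$.*

*(ii) If $g$ belongs to $\mathcal G$ or is a width of the cell, then $g$ is $C^1$ on the cell and*

$$\big|t\,\partial_t\log g(t,\Phi_t(y))\big|\le C\Lambda(t)^j\qquad\text{for } y\in[t^N,1-t^N]^j .$$

*Proof.* We use induction on $j$. If $j=0$, then $\Omega$ either misses or contains some interval $(0,t_0)$. In the second case $tg'/g$ has a limit in $[-\infty,\infty]$ as $t\to0$. By l'Hôpital's rule this equals the limit of $\log g/\log t$, which lies in $[0,N]$. Shrinking $t_0$ gives (ii).

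Let $j\ge1$ and write $w=(t,x_1,\dots,x_{j-1})$. Decompose $\Omega$ so that, on each open cell, every $g\in\mathcal G$ is $C^2$ and both $\partial_{x_j}g$ and $\partial_{x_j}(\partial_{x_j}g/g)$ have constant sign. The other cells may be ignored for small $t$. It suffices to treat one open cell, $\{w\in B,\ a(w)<x_j<b(w)\}$. Let $B'$ be the part of $B$ where $b-a\ge t^N$. Discarding the rest loses measure at most $t^N$ in each fiber.

For $g\in\mathcal G$ and $0<v<1$, put $G(w,v)=g(w,a(w)+v(b(w)-a(w)))$. We claim that

$$\min(v,1-v)\,|\partial_v\log G(w,v)|\le C\Lambda(t). \tag{3}$$

Put $\delta=\min(v,1-v)/2$ and $K(w,v)=\delta|\partial_vG/G|$. Let $M(w,v)$ be the ratio of the maximum to the minimum of $G(w,\cdot)$ on $[v-\delta,v+\delta]$. Since $|\partial_vG/G|$ is monotone in $v$, it is at least $K/\delta$ throughout one half of this interval. Hence $e^K\le M\le2t^{-N}$, which proves (3) when $\Lambda(t)=\log(1/t)$.

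If $K$ is unbounded, then $s\mapsto\inf\{M(w,v):K(w,v)\ge s\}$ is a finite definable function that is at least $e^s$. This is impossible in a polynomially bounded structure, so (3) holds in that case too.

Now put $\omega(w,v)=\nabla_wG/G\in R^j$ and $I_t=[t^N,1-t^N]$. For each $w\in B'$ there are $v_1,\dots,v_j\in I_t$ such that

$$\omega(w,v)\in\Big\{\sum_{i=1}^jc_i\,\omega(w,v_i):|c_i|\le1\Big\}\qquad\text{for all }v\in I_t. \tag{4}$$

To see this, choose from the compact set $\omega(w,I_t)$ a basis of its span with maximal volume, and apply Cramer's rule. Any remaining $v_i$ are arbitrary. We select the $v_i$ as definable functions of $w$.

Apply the induction hypothesis to $B'$ with the functions

$$b-a,\qquad v_i,\qquad 1-v_i,\qquad G_i(w):=G(w,v_i(w)),$$

taken for all $i$ and all $g\in\mathcal G$. Each lies between $t^N$ and $2$. Extend the resulting cells by $a<x_j<b$. Property (i) follows, as does (ii) for the widths.

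Let $D$ denote $t\partial_t$ along a chart of the base, at a fixed parameter in $I_t^{j-1}$. The chain rule gives

$$D\log G_i=\omega(w,v_i)\cdot Dw+\partial_v\log G(w,v_i)\,Dv_i .$$

By induction, $|D\log G_i|\le C\Lambda^{j-1}$ and $|Dv_i|\le C\Lambda^{j-1}\min(v_i,1-v_i)$. Together with (3), this gives $|\omega(w,v_i)\cdot Dw|\le C\Lambda^j$. By (4), the same bound holds for $\omega(w,v)\cdot Dw$ at every fixed $v\in I_t$. This quantity is $D\log G(w,v)$, which proves (ii). $\square$

For a temperature $T$ and a function $U\in L^2(S)$, define

$$\pi(dx)=e^{-f(x)/T}dx,\qquad \Gamma_U(x)=T^{-d}\int_{B(x,2T)}(U(x)-U(y))^2\,dy .$$

The next inequality plays the role that a restricted Cheeger constant plays in [20].

**Lemma 3.2.** *There are constants $c_0,C$ with the following property. Let $t$ be sufficiently small, let $\lambda=c_0t/\Lambda(t)^d$, and suppose that $t^{3d}\le T\le\lambda/2$. Then for every $U\in L^2(S)$,*

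$$\lambda^2\int_{S_{3t}}U^2d\pi\le C\int_{S_{4t}}\Gamma_U\,d\pi+C\int_{S_{t/4}}U^2d\pi . \tag{5}$$

*Proof.* Apply Lemma 3.1 to

$$\Omega=\{(s,x):0<s<\min(\eta,1/3),\ x\in S_s\},$$

with $N=3d^2+1$ and $\mathcal G=\{1+x_1,\dots,1+x_d\}$. Call $(s,x)$ *good* if $x=\Phi_s(y)$ for one of the charts and some $y\in[s^N,1-s^N]^d$. Since $J\le1$, the points of $S_s$ that are not good at level $s$ have measure at most $Cs^N$.

A good point stays good when $s$ decreases with $y$ fixed. If $c_0$ is small, then at all good points with $t/8\le s\le4t$,

$$|\partial_s\Phi_s(y)|\le1/\lambda,\qquad|\partial_s\log J|\le1/\lambda .$$

We also take $c_0\le1/(L+8)$.

Let $W$ be the set of good points with $t/4\le s\le4t$, and put $\mu=T^{-1}e^{-s/T}ds\,dx$ on $\Omega$. The $x$-marginal of $\mu$ on $\{s\le s_0\}$ is at most the restriction of $\pi$ to $S_{s_0}$. Define on $W$ the injective map

$$\Psi(s,\Phi_s(y))=(s-\lambda T,\ \Phi_{s-\lambda T}(y)).$$

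It moves $x$ by at most $T$, and its image lies in $W\cup(\Omega\cap\{s<t/4\})$.

In the coordinates $(s,y)$, the map $\Psi$ is a translation and $\mu$ has density $T^{-1}e^{-s/T}J$. This density increases under $\Psi$ by a factor of at least $e^{\lambda-T}\ge e^{\lambda/2}$. Regard $U$ as a function on $\Omega$, and let $\|\cdot\|$ be the norm of $L^2(W,\mu)$. It follows that

$$\|U\|\le\|U-U\circ\Psi\|+e^{-\lambda/4}\Big(\|U\|+\Big(\int_{S_{t/4}}U^2d\pi\Big)^{1/2}\Big). \tag{6}$$

If $x,x'\in S$ and $|x-x'|\le T$, then averaging over an intermediate point in $B(x,T)$ gives

$$(U(x)-U(x'))^2\le C\Gamma_U(x)+C\Gamma_U(x').$$

Hence $\|U-U\circ\Psi\|^2\le C\int_{S_{4t}}\Gamma_Ud\pi$. By (6), $\lambda^2\|U\|^2$ is bounded by the right side of (5).

It remains to pass from good points to all points. Let $t/4<f(x)\le3t$ and $f(x)+LT\le s\le f(x)+(L+1)T$. Then $t/4\le s\le4t$ and $B(x,T)\subset S_s$. The exceptional part of $S_s$ has measure at most $Ct^N\le CtT^d$. For small $t$, at least half of $B(x,T)$ is therefore good at level $s$, and

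$$U(x)^2\le C\Gamma_U(x)+CT^{-d}\int_{B(x,T)}1_W(s,y)\,U(y)^2dy .$$

Average over $s$ and integrate against $\pi(dx)$, using $e^{-f(x)/T}\le e^{L+1}e^{-s/T}$. This gives

$$\int_{S_{3t}\setminus S_{t/4}}U^2d\pi\le C\int_{S_{4t}}\Gamma_Ud\pi+C\|U\|^2,$$

and (5) follows. $\square$

We now follow the algorithm during the iterations $n\le k<4n$, where $n$ is a large power of two. From here on $T=T_n$, so that $T/4\le T_k\le T$ and $T\ge T_1/n$.

For use in Section 4, we allow bounded errors. A candidate $x$ receives an error $\xi\in[-T,T]$ drawn from a probability kernel $Q(x,\cdot)$, and keeps it if accepted. The state is $z=(x,\xi)$, and step 3 uses $F(z)=f(x)+\xi$ in place of $f(x)$. A candidate equal to the current point is ignored. At time $2n$, the kernel $Q$ may be replaced by another such kernel, from which the current error is redrawn. The state $Z_n$ is arbitrary. Algorithm 1.1 is the case $\xi=0$.

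Put $\nu(dz)=dx\,Q(x,d\xi)$. The transition kernel $K_k$ from $Z_k$ to $Z_{k+1}$, before any redrawing, is reversible with respect to $\pi_k=e^{-F/T_k}\nu$.

Call an accepted move from $x$ to $y\ne x$ *regular* if $r(x,y)\le n^{2d}$. For $n<i<2n$, let $A(i,t)$ be the event that $Z_i$ is reached by a regular move and $F(Z_i)\le t$. We record two facts.

First, the law of $Z_i$ on $A(i,t)$ has $\nu$-density at most $n^{2d}$.

Second, the set $\{y:r(x,y)>n^{2d}\}$ has measure at most $n^{-2d}=o(T^d)$. Suppose that $f(x)\le\eta/2$. A move within $B(x,T)$ raises $F$ by at most $(L+2)T$, so it is accepted with probability at least $c$. By Conditions 2.1 and 2.2,

$$P[\text{the next move is regular and ends in }B(x,T)\mid Z_k=(x,\xi)]\ge cT^\kappa. \tag{7}$$

**Lemma 3.3.** *For $t>0$ and $n<i<2n$,*

$$P[A(i,t),\ F(Z_k)>2t\text{ for some }i<k<4n]\le Cn^{2d+1}e^{-t/T}.$$

*Proof.* Let $D=\{F\le2t\}$. Let $p_k$ be the $\nu$-density of $Z_k$ on the event that $A(i,t)$ occurs and $Z_i,\dots,Z_k\in D$. Put

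$$h_k=n^{2d}e^{-t/T}e^{(2t-F)/T_k}.$$

Then $p_i\le h_i$. The measure $h_k\nu$ is invariant under $K_k$. Thus, if $p_k\le h_k$, the density after one more step is also at most $h_k$.

On $D$ we have $h_k\le h_{k+1}$, so the bound propagates. Off $D$ we have $h_k\le n^{2d}e^{-t/T}$, so at most $\phi(S)n^{2d}e^{-t/T}$ escapes in each step. The single redrawing changes $F$ by at most $2T$, and multiplies these bounds by at most $e^8$. Summing over $k$ proves the lemma. $\square$

The next proof tracks an $L^2$ norm as the temperature changes, as in [11].

**Lemma 3.4.** *There is a constant $C_1$ with the following property. Let $\epsilon_n\le t\le n^{-1/(2d)}$, put*

$$\ell(t)=\big\lceil C_1\Lambda_n^{2d}/(tT^{1+\kappa})\big\rceil,$$

*and let $n<i<2n-\ell(t)$. The probability that $A(i,t)$ occurs, but no $A(j,t/2)$ with $i<j\le i+\ell(t)$ occurs, is at most $Cn^{2d+1}e^{-t/T}$.*

*Proof.* Kill the chain when it leaves $D=\{F\le2t\}$, or when it makes a regular move with both ends in $\{F\le t/2\}$. The second kind of killing produces an event $A(j,t/2)$, and Lemma 3.3 bounds the probability of the first kind. It remains to bound the probability of surviving $\ell(t)$ steps.

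The killed kernel $\hat K_k$ is self-adjoint on $L^2(D,\pi_k)$ and preserves positivity. Its norm is therefore the supremum of $\langle u,\hat K_ku\rangle$ over nonnegative unit vectors $u$. Extend such a $u$ by zero off $D$. Then

$$\langle u,(I-\hat K_k)u\rangle=\tfrac12\iint\Theta(z,z')\,\pi_k(dz)K_k(z,dz'), \tag{8}$$

where $\Theta=u(z)^2+u(z')^2$ on the killed regular moves, and $\Theta=(u(z)-u(z'))^2$ on all other moves. In particular, $\Theta\ge(u(z)-u(z'))^2$ everywhere.

Put $U(x)=(\int u(x,\xi)^2Q(x,d\xi))^{1/2}$. This function vanishes off $S_{3t}$. By the triangle inequality,

$$\iint(u(x,\xi)-u(y,\xi'))^2\,Q(x,d\xi)Q(y,d\xi')\ge(U(x)-U(y))^2 .$$

Take $\pi$ and $\Gamma_U$ at temperature $T_k$, and note that $e^{-F/T_k}$ and $e^{-f/T_k}$ agree within a factor $e^4$. Moves of length at most $2T_k$ from $S_{4t}$ have proposal density at least $cT^{\kappa-d}$ and acceptance probability at least $c$. Hence (8) is at least $cT^\kappa\int_{S_{4t}}\Gamma_Ud\pi$.

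Since $t\ge T\log n$, the moves in (7) that start in $S_{t/4}$ are all killed. Hence (8) is also at least $cT^\kappa\int_{S_{t/4}}U^2d\pi$.

For large $n$ we have $t^{3d}\le n^{-3/2}\le T_k$, $\Lambda(t)\le\Lambda_n$, and $\lambda\ge c_0T\log n\ge2T_k$. Lemma 3.2 therefore applies at temperature $T_k$, and gives

$$\|\hat K_k\|\le1-g,\qquad g=cT^\kappa t^2/\Lambda_n^{2d}.$$

Let $p_k$ be the $\nu$-density of the surviving chain on $A(i,t)$, and put

$$N_k=\int_Dp_k^2\,e^{(F-2t)/T_k}d\nu .$$

The $\pi_k$-density of this chain is $p_ke^{F/T_k}$, and one step applies $\hat K_k$ to it. On $D$, the weight $e^{(F-2t)/T_k}$ is at most one and is nonincreasing in $k$. Thus $N_i\le\phi(S)n^{4d}$ and $N_{k+1}\le(1-g)^2N_k$.

By the Cauchy–Schwarz inequality and $F\ge-T$, the probability of surviving $\ell$ steps is at most $Cn^{2d}e^{4t/T-g\ell}$. Choose $C_1$ so that $g\ell(t)\ge5t/T$. $\square$

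**Lemma 3.5.** *Uniformly in $Z_n$,*

$$P[f(X_k)>C\epsilon_k\text{ for some }2n\le k<4n]\le C/n .$$

*Proof.* Fix $C_0>\max(8C_1,2d+4)$, and put $\epsilon=C_0\epsilon_n$ and $\bar t=\max(\epsilon,n^{-1/(2d)})$. Both tend to zero.

We first reach level $\bar t$. Condition 2.1 gives $\phi(S_{\bar t/4})\ge cn^{-1/2}$. If $F(Z_k)>\bar t/2$, every candidate in $S_{\bar t/4}$ is accepted, so $A(k+1,\bar t)$ has conditional probability at least $cn^{-1/2}$. If $F(Z_k)\le\bar t/2$, then (7) bounds this probability below by $cT^\kappa$. That is at least $cn^{-\kappa/(1+\kappa)}$, because $\epsilon_n\le1$. Hence some $A(i,\bar t)$ with $i\le3n/2$ occurs, except with probability $1/n$.

Next consider the levels $t=\bar t,\bar t/2,\bar t/4,\dots$ that exceed $\epsilon$. There are $O(\log n)$ of them, Lemma 3.4 applies to each, and

$$\sum_t\ell(t)\le\frac{4C_1\Lambda_n^{2d}}{\epsilon T^{1+\kappa}}\le\frac{4C_1n}{C_0}<\frac n2 .$$

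For $t\ge\epsilon$ we have $e^{-t/T}\le n^{-C_0}$, so the bounds in Lemmas 3.3 and 3.4 are at most $Cn^{-3}$.

Take a union bound over $i$ and the levels. Except with probability $C/n$, some $A(i,\epsilon)$ with $i<2n$ occurs, and afterwards $F(Z_k)\le2\epsilon$ for all $i\le k<4n$. On this event, $f(X_k)\le3\epsilon\le12C_0\epsilon_k$ for $2n\le k<4n$. $\square$

Summing Lemma 3.5 over powers of two gives (2), and Theorem 2.4 is proved.

## 4. Application to Noisy Objective Functions

Suppose now that $f(x)=E[G(x)]$, and that only independent observations of $G(x)$ are available. Their distribution is unknown and may vary with $x$.

**Condition 4.1.** *A number $\sigma>0$ is known such that $\mathrm{Var}\,G(x)\le\sigma^2$ for all $x\in S$.*

For $n$ a power of two and $n\le k<2n$, estimate a function value by the median of $2\lceil8\log n\rceil+1$ sample means, each based on $\lceil4\sigma^2/T_n^2\rceil$ observations. Run Algorithm 1.1 with these estimates. Each new candidate is estimated once. The current point keeps its estimate, which is renewed only when $k$ is a power of two. The estimator goes back to [15], and retaining estimates to preserve reversibility is the pseudo-marginal idea [1].

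**Corollary 4.2.** *Under Conditions 2.1–2.3 and 4.1, this algorithm satisfies (2). With $T_k=k^{-1/(2+\kappa)}$, its gap after $M$ observations is almost surely $O(M^{-1/(4+\kappa)})$ up to logarithmic factors. For Hit-and-Run the exponent is $1/5$.*

*Proof.* By Chebyshev's inequality, each sample mean errs by more than $T_n$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $n^{-2}$.

At most $3n+2$ estimates are made during the iterations $n\le k<4n$. Except with probability $5/n$, the algorithm can therefore be coupled to the chain of Section 3, with $Q$ the law of the error conditioned to lie in $[-T_n,T_n]$. Lemma 3.5 now gives (2).

Finally, $k$ iterations use on the order of $kT_k^{-2}\log k$ observations, which gives the stated exponent. $\square$

For comparison, the bounds for tree-based search in [7] have exponent $1/(2+d')$, where $d'$ is the near-optimality dimension. In the Euclidean metric, $d'$ can be as large as $d$ for tame Lipschitz functions.

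The scheme of [10] instead uses fresh sample means of size $k^\beta$ at both points, with $T_k=k^{-\alpha}$. Its acceptance probability differs from the exact one by at most $2\sigma k^{\alpha-\beta/2}$ in conditional expectation. If $\beta>2+2\alpha$, it can be coupled to Algorithm 1.1 throughout $n\le k<4n$ with probability tending to one. Under the same conditions as above, Lemma 3.5 then gives $P[f(X_k)-f_*>C\epsilon_k]\to0$. We do not know whether $\beta>2\alpha$, which suffices for convergence in [10], also gives this rate for fresh estimates.

## 5. Proof of Optimality: A Narrow Valley

Let $S$ be the unit ball of $R^m\times R^q$, so that $d=m+q$. For $x=(u,z)$, put

$$f(x)=|u|^p+|z|,\qquad V(x)=|x|^{-q},$$

where $p\ge3$ and $q\ge4$ are integers. The function $f$ is convex, Lipschitz and semialgebraic, and $f(x)\ge(|x|/2)^p$ on $S$. We bound the drift of $V$ under an arbitrary acceptance threshold.

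**Lemma 5.1.** *If $m$ is large enough, then for all $x\in S\setminus\{0\}$ and $h\in[-\infty,\infty]$, the Hit-and-Run density satisfies*

$$\int_{f(y)\le h}(V(y)-V(x))\,r(x,y)\,dy\le C+C|x|^{p-2-q}\min(H,|x|^p)^2, \tag{9}$$

*where $H=[h-|u|^p]^+$.*

*Proof.* Put $\rho=|x|$. For $\rho$ above any fixed $\rho_0>0$, the left side is bounded above by a constant, because $V$ is integrable and $r(x,y)$ is bounded for $|y|\le\rho_0/2$. So assume that $\rho$ is small.

Write $\bar x=x/\rho=(\bar u,\bar z)$ and $y=x+\rho w$, with $w=(w_1,w_2)$. The chord through $x$ in a unit direction $e$ has length $2(1-\rho^2+(x\cdot e)^2)^{1/2}$. The left side of (9) is therefore a constant times $\rho^{1-q}\int v\psi\,|w|^{1-d}dw$, taken over the accepted set, where

$$v(w)=|\bar x+w|^{-q}-1,\qquad\psi(w)=\big(1-\rho^2+\rho^2(\bar x\cdot w)^2/|w|^2\big)^{-1/2}.$$

For $K\ge2$, we have $v<0$ outside the region $\{|w_1|\le K,\ |\bar z+w_2|\le2\}$. We may therefore restrict the integral to this region, on which $y\in S$ for small $\rho$. Put

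$$s=\rho^{p-1},\qquad b=\min(2,H/\rho),\qquad\zeta=\max(b,|\bar z|).$$

In the region, $\big||u+\rho w_1|^p-|u|^p\big|\le C\rho s|w_1|$. Hence the accepted set differs from the cylinder

$$E=\{|w_1|\le K,\ |\bar z+w_2|\le b\}$$

only within the shell $E'$, the part of the region where $\big||\bar z+w_2|-b\big|\le Cs|w_1|$.

Expressions containing a positive power of $b$ are read as zero when $b=0$. Treating $|\bar z|\le2b$ and $|\bar z|>2b$ separately gives

$$\int_{|\bar z+w_2|\le b}|w_2|^{j-q}dw_2\asymp b^q\zeta^{j-q},\qquad j=1,2,3, \tag{10}$$

with constants depending only on $q$. Put $W=b^q\zeta^{3-q}$.

*Step 1: the cylinder.* Fix $w_2$ in the ball of (10), and put $\sigma=|w_2|\le3$. On $R^m$, the measure $|w|^{1-d}dw_1$ is a constant times $\sigma^{1-q}$ times the law of $\sigma Z/\chi$. Here $Z$ is standard normal in $R^m$, and $\chi^2$ is an independent chi-square variable with $q-1$ degrees of freedom.

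For $A>0$ and $m>q+2$, differentiation shows that

$$\varphi(\tau,u)=(|u|^2+A+(m-q-2)\tau)^{-q/2}$$

satisfies $\partial_\tau\varphi\ge\frac12\Delta_u\varphi$. This bounded supersolution of the heat equation dominates $E[\varphi(0,u+\sqrt\tau Z)]$. Taking $A=|\bar z+w_2|^2$ gives

$$E[v+1\mid\chi]\le\big(1+2\bar z\cdot w_2+\sigma^2+(m-q-2)\sigma^2/\chi^2\big)^{-q/2}.$$

The right side is a concave function of $\chi^q$. Put $\mu=(m-q-2)/(E\chi^q)^{2/q}$, and note that $2\bar z\cdot w_2+\mu\sigma^2\ge-|\bar z|^2/\mu$. For $\mu\ge2$, Jensen's inequality yields

$$E[v]\le(1+\sigma^2-|\bar z|^2/\mu)^{-q/2}-1\le-\sigma^2/10+C_q\zeta^2/\mu .$$

Integrate over $w_2$ using (10), and fix $m$ large. The integral of $v|w|^{1-d}$ over the untruncated cylinder is then at most $-cW$. Removing the part where $|w_1|>K$ adds at most $Cb^qK^{1-q}\le CK^{1-q}W$. Fixing $K$ large gives

$$\int_Ev\,|w|^{1-d}dw\le-cW. \tag{11}$$

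*Step 2: the chord length.* We claim that

$$\Big|\int_Ev\,(\psi-1)|w|^{1-d}dw\Big|\le C\rho^2W. \tag{12}$$

We have $\psi-1=O(\rho^2)$ and $|v|\le1+|\bar u+w_1|^{-q}$. The latter bound is integrable over $|w_1|\le K$, because $m>q$. The part of $E$ with $|w|>1/2$ thus contributes at most $C\rho^2b^q\le C\rho^2W$.

For $|w|\le1/2$,

$$v=-q\,\bar u\cdot w_1+O(|w|(\zeta+|w|)).$$

Replacing $\bar x\cdot w$ by $\bar u\cdot w_1$ changes $\psi$ by $O(\rho^2\zeta)$ and makes it even in $w_1$. So $v(\psi-1)$ is the sum of a function odd in $w_1$ and a remainder $O(\rho^2|w|(\zeta+|w|))$. The odd function integrates to zero. For $j=1,2$ we have $\int_{R^m}|w|^{j+1-d}dw_1=C|w_2|^{j+1-q}$, since $q\ge4$. Now (10) gives (12).

*Step 3: the shell.* Split $E'$ into the pieces $\delta/2<|w|\le\delta$, where $\delta\le C$ runs over integer powers of two. Use $|v|\le C\delta$ if $\delta\le1/2$, and $|v|\le1+|\bar u+w_1|^{-q}$ otherwise. In both cases, the integral of the bound over $|w_1|\le\delta$ is at most $C\delta^{m+1}$.

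The variable $w_2$ lies in a ball of radius $\delta$, and also in a spherical shell of thickness $Cs\delta$ and radius at most $b+Cs\delta$. This set has measure at most $Cs\delta\min(\delta,b+s\delta)^{q-1}$. The piece therefore contributes at most

$$Cs\,\delta^{3-q}\min(\delta,b)^{q-1}+Cs^q\delta^2 .$$

The first terms sum to at most $Csb^2$. If $|\bar z|>2b$, the piece is empty unless $\delta\ge c\zeta$, and the first terms then sum to at most $Csb^{q-1}\zeta^{3-q}$. In all cases,

$$\int_{E'}|v|\,\psi\,|w|^{1-d}dw\le Csb^{q-1}\zeta^{3-q}+Cs^q. \tag{13}$$

For small $\rho$, (11)–(13) bound the integral over the accepted set by

$$b^{q-1}\zeta^{3-q}(Cs-cb)+Cs^q .$$

The first term is nonpositive unless $b\le Cs$, and it never exceeds $Csb^2$. The bound is thus at most $Cs\min(b,s)^2+Cs^q$. Multiplying by $\rho^{1-q}$ gives (9). $\square$

*Proof of Theorem 2.5(a).* Choose $p$ with $\gamma>p/(3p-2)$, and put $q=3p-2$. The right side of (9) is then at most $C$.

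Draw the uniform random number $U_k$ used for acceptance before drawing the candidate, and put $h_k=\sup\{h:A_k(h)\ge U_k\}$. Each set $\{f=h\}$ is null, so almost surely the candidate is accepted exactly when $f(Y_{k+1})\le h_k$. Lemma 5.1 gives $E[V(X_k)]\le V(X_1)+Ck$. By Markov's inequality,

$$P[f(X_k)\le k^{-\gamma}]\le P[|X_k|\le2k^{-\gamma/p}]=O(k^{1-\gamma q/p})\longrightarrow0.\qquad\square$$

*Proof of Theorem 2.5(b) for $\alpha>1/3$, and of (c).* In case (b) put $\theta=[1-2\alpha]^+$. In case (c) put $\theta=0$ and $T_k=0$. Choose $p$ with $\gamma(p-2)/p>\theta$, and then $q\ge\max(4,p)$ with $\gamma q/p>1$.

Write $X_k=(u_k,z_k)$. The acceptance threshold is $f(X_k)+T_k\mathcal E_k$, where $\mathcal E_k$ is a unit exponential variable. Thus $H=|z_k|+T_k\mathcal E_k$. We claim that

$$E[f(X_{k+1})-f(X_k)\mid X_k]\le-c|z_k|^2+CT_k^2\log(k+1). \tag{14}$$

If $|X_k|\ge1/2$, the candidate halves $f$ with probability at least $c$, and the expected increase is at most $T_k$. Since $-c+T_k\le-c/2+T_k^2/(2c)$, this gives (14).

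If $X_k=x=(u,z)$ with $|x|<1/2$, then $r(x,y)\asymp|y-x|^{1-d}$. The ball of radius $c|z|$ about $(u,z/2)$ is hit with probability at least $c|z|$, and on it $f\le f(x)-|z|/4$. This gives the negative term in (14).

For the positive term, fix $\varepsilon>0$. Once the first component of $y$ is given, the condition $0<f(y)-f(x)\le\varepsilon$ confines the second to a spherical shell of thickness $\varepsilon$. Such points with $\delta/2<|y-x|\le\delta$ therefore have probability at most $C\min(\delta,\varepsilon)$. Summing over dyadic $\delta$ gives $C\varepsilon\log(2+1/\varepsilon)$. Multiplying by $\varepsilon=T_k\mathcal E_k$ and averaging proves (14).

Since $f$ is bounded, summing (14) gives, for $k\ge2$,

$$\sum_{j<k}(E|z_j|^2+T_j^2)\le Ck^\theta\log^2k .$$

Put $\varrho=2k^{-\gamma/p}$, and let $\tau$ be the first time $j$ with $|X_j|\le\varrho$. Applying (9) up to time $\min(\tau,k)$ yields

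$$\varrho^{-q}P[\tau\le k]\le V(X_1)+Ck+C\varrho^{p-2-q}k^\theta\log^2k .$$

By the choice of $p$ and $q$, $P[\tau\le k]\to0$. The event $f(X_k)\le k^{-\gamma}$ implies $\tau\le k$, which proves the assertion. $\square$

*Proof of Theorem 2.5(b) for $\alpha\le1/3$.* Here $\gamma>\alpha$. Take $f(x)=|x|$ on $[-1,1]$, so that Hit-and-Run candidates are uniform. At each iteration $j<k$, a candidate is accepted with probability at least $T_k/e$. The probabilities $p_j=P[|X_j|\le k^{-\gamma}]$ therefore satisfy

$$p_{j+1}\le(1-T_k/e)\,p_j+k^{-\gamma}.$$

It follows that $p_k\le\exp\{-(k-1)T_k/e\}+e\,k^{\alpha-\gamma}$, which tends to zero. $\square$
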